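# The Limits of Approximating the Minimum Hub Cover Problem by Graph Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yelbay, Birbil, Bülbül and Jamil approximate the minimum hub cover problem on planar graphs by cutting the graph into pieces of small width, each solvable in time single-exponential in its width. We determine how far this method extends beyond planar graphs. Given a decomposition of layered width $w$, the ratio $(k+1)/k$ is attainable in time $2^{O(kw^2)}n^{O(1)}$. We show that, under the Gap Exponential Time Hypothesis, this exponent is optimal jointly in $k$ and $w$ once both exceed a constant. We then ask whether time can be saved by solving the pieces approximately. Given a tree decomposition with bags of size $t$, we prove under the randomized Exponential Time Hypothesis that the best ratio attainable by a randomized algorithm in time $2^{O(t^\beta)}n^{O(1)}$ is $(2-\beta+o(1))\ln t$, for every $1\le\beta<2$. Under the same hypothesis, no polylogarithmic ratio in $t$ is attainable for $\beta<1$. For $\beta=2$ the problem can be solved exactly.

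**Keywords:** minimum hub cover problem, hardness of approximation, graph decomposition, treewidth, Exponential Time Hypothesis

## 1. Introduction

The *minimum hub cover* (MHC) problem asks for the fewest vertices whose closed neighborhoods, viewed as induced subgraphs, contain all edges of a graph. It arises in query processing over graph databases, where a query is matched one neighborhood at a time (Yelbay et al., 2013).

**Definition 1.** Let $G=(V,E)$ be a graph with $n$ vertices. A vertex $z$ *covers* an edge $uv$ if $z\in\{u,v\}$ or $z$ is adjacent to both $u$ and $v$. A *hub cover* is a set of vertices that covers every edge. Its minimum size is denoted by $\mathrm{hc}(G)$.

Yelbay et al. (2016) apply the technique of Baker (1994) to MHC. They cut a planar graph into pieces of $k+1$ levels, and they state a ratio of $(k+1)/k$ and a running time of $O(n8^k)$. For vertex cover, planarity matters little to this technique: any piece of treewidth $t$ can be solved in time $2^{O(t)}n^{O(1)}$. For MHC, a dynamic program must also remember which *edges* of a separator have been covered. A separator with $t$ vertices spans $O(t)$ edges in a planar graph, but it may span $\binom t2$ edges in general.

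We show that this quadratic cost is unavoidable, and we determine how much of it approximation can save. The lower bounds assume the randomized Exponential Time Hypothesis (ETH) or its gap version (Gap-ETH). They concern extensions of the method to nonplanar graphs and do not address the constant in the planar running time.

Our contributions are the following.

(i) On graphs given with a decomposition of layered width $w$, the ratio $(k+1)/k$ is attainable in time $2^{O(kw^2)}n^{O(1)}$. Under Gap-ETH the exponent is optimal when $k$ and $w$ exceed a constant (Propositions 3.2 and 3.4).

(ii) On graphs given with a tree decomposition of bag size $t$, and for $1\le\beta<2$, a randomized algorithm attains the ratio $(2-\beta)\ln t+O(\ln\ln t)$ in time $2^{O(t^\beta)}n^{O(1)}$ (Proposition 4.1).

(iii) Under ETH, the coefficient $2-\beta$ cannot be lowered (Proposition 4.5). This is our main result. In particular, single-exponential time yields the ratio $(1+o(1))\ln t$ and no better, and every constant ratio requires the exponent $t^{2-o(1)}$.

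(iv) Under ETH, the formula fails for $\beta<1$, where no ratio polylogarithmic in $t$ is attainable (Proposition 4.6).

## 2. Review of Related Literature

Apart from the treatment of isolated vertices, $\mathrm{hc}(G)$ is the neighborhood number of Sampathkumar and Neeralagi (1985). Chang et al. (1993) study its complexity on classes of chordal graphs. Baker's technique is known to extend to graphs with suitable layerings (Dvořák, 2018). These include the graphs of bounded layered treewidth, a parameter that is at most 3 for planar graphs (Dujmović et al., 2017). Marx (2007) proves that the exponential dependence on $k$ is essentially necessary for several planar problems, vertex cover among them. What is new in (i) is the joint lower bound with the factor $w^2$.

Pilipczuk (2011) and Cygan et al. (2017) give subgraph hitting problems whose exact solution requires an exponent quadratic, or of higher degree, in the treewidth. We know of no earlier superlinear lower bound on this exponent for MHC, even for exact algorithms.

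The work closest to (ii) and (iii) concerns set cover with $N$ elements. The ratio $(1-\gamma)\ln N$ is attainable in time exponential in $N^\gamma$ (Cygan et al., 2009), and this is essentially optimal under ETH (Cygan et al., 2020). Neither result transfers directly. The number of edges to be covered in MHC is not bounded in terms of $t$. Conversely, the natural reduction from set cover gives each element its own two vertices, so it has $t=\Theta(N)$ and says nothing for $\beta\ge1$. We must place $t^{2-o(1)}$ elements on $t$ vertices while making every set an induced subgraph. The recent bounds of Guruswami and Ren (2026) and Lin and Zheng (2026) for set cover use a different parameter, the solution size.

Our main reduction borrows three ideas: the partition systems of Lund and Yannakakis (1994) and Feige (1998), the induced matchings that Ruzsa and Szemerédi (1978) obtain from the sets of Behrend (1946), and the birthday repetition of Aaronson et al. (2014). We prove the variants that we need.

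## 3. Approximating MHC on Layered Graphs

In this section, we first fix the notation and the hypotheses. We then extend the planar scheme and show that its running time is optimal.

### 3.1. Problem Formulation

Writing $N[u]$ for the closed neighborhood of $u$, MHC is the integer program

$$\min\Big\{\sum_{z\in V}\xi_z\ :\ \sum_{z\in N[u]\cap N[v]}\xi_z\ge1\ \ (uv\in E),\quad \xi\in\{0,1\}^V\Big\}.\tag{1}$$

A *tree decomposition* consists of a rooted tree $T$ and bags $B_x\subseteq V$, $x\in T$. For every vertex $z$ and every edge $e$, the nodes whose bags contain it must form a nonempty subtree, denoted by $T_z$ and $T_e$, respectively. Every clique lies in a bag, so $T_z$ meets $T_e$ whenever $z$ covers $e$. The *bag size* is $t=\max_x|B_x|$. We write $\mathrm{top}(T')$ for the highest node of a subtree $T'$.

A *layering* is a partition $V_0,V_1,\dots$ of $V$ in which each edge joins equal or consecutive layers. A tree decomposition and a layering have *layered width* at most $w$ if every bag has at most $w$ vertices in each layer. Decompositions are always part of the input and have polynomial size. A randomized algorithm *attains* a ratio if it does so with probability at least $2/3$.

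In *Gap-3SAT* with constants $\theta>0$ and $\Delta\ge3$, the input is a 3-CNF formula with $m$ clauses, in which each variable occurs in at least one and at most $\Delta$ clauses. The task is to distinguish satisfiable formulas from *far* formulas, for which every assignment violates at least $\theta m$ clauses. We use the following hypotheses for bounded-error randomized algorithms.

* **ETH:** 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ (Impagliazzo et al., 2001).
* **Gap-ETH:** for some $\theta$ and $\Delta$, Gap-3SAT cannot be solved in time $2^{o(m)}$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

For some $\theta$ and $\Delta$, 3SAT with $m$ clauses reduces in polynomial time to Gap-3SAT with $m(\log m)^{O(1)}$ clauses (Dinur, 2007; Ben-Sasson and Sudan, 2008; Papadimitriou and Yannakakis, 1991). Hence ETH excludes time $2^{O(m^{c})}$ for Gap-3SAT, for every $c<1$.

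The following dynamic program is standard.

**Lemma 3.1.** *Let $F\subseteq E$, and suppose that every bag contains at most $t$ vertices and at most $f$ edges of $F$. A smallest vertex set covering $F$ can be found in time $2^{O(t+f)}n^{O(1)}$.*

*Proof.* Make $T$ binary. Say that an edge is *served* at a node if the bag contains both the edge and a selected vertex covering it. An edge is covered if and only if it is served at some node. A state at $x$ records the selected vertices of $B_x$ and the edges of $F$ in $B_x$ that are served at or below $x$. For each state we store the fewest vertices selected at or below $x$, and we discard the state if some $e\in F$ with $\mathrm{top}(T_e)=x$ is unserved. Each table has at most $2^{t+f}$ entries and is computed by trying all consistent states of the children. □

In particular, MHC can be solved exactly in time $2^{O(t^2)}n^{O(1)}$.

### 3.2. Approximation Scheme with a Performance Guarantee

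We follow the shifting scheme of Yelbay et al. (2016) with one change. Their subproblems are instances of MHC on induced subgraphs. However, a hub cover need not restrict to a hub cover of an induced subgraph, as the center and the rim of a wheel show. We therefore allow each subproblem to use hubs from the adjacent layers.

**Proposition 3.2.** *For every integer $k\ge1$, the ratio $(k+1)/k$ is attainable in time $2^{O(kw^2)}n^{O(1)}$ on graphs given with layered width $w$.*

*Proof.* Let the *level* of an edge be the smaller layer index of its ends. Split the levels into intervals of length $2k$, which can be done with $2k$ different shifts. For each interval, cover its edges optimally, and take the union of these covers.

The edges of an interval and all vertices covering them lie in $2k+2$ layers. Restricted to these layers, a bag has $O(kw)$ vertices, each with fewer than $3w$ neighbors in the bag. Lemma 3.1 gives the running time.

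A vertex in layer $i$ covers only edges of levels $i-1$, $i$ and $i+1$. Averaged over the shifts, these levels meet at most $1+2/(2k)$ intervals. Summing over an optimal hub cover shows that the best shift costs at most $(1+1/k)\,\mathrm{hc}(G)$. □

### 3.3. Optimality of the Running Time

For vertex cover, the same scheme takes time $2^{O(kw)}n^{O(1)}$. To show that MHC needs the extra factor $w$, we send one bit along each edge of a thickened grid.

Let $J(a,U)$ be obtained from the grid on the *sites* $\{0,\dots,a\}^2$ by replacing each site with $U$ independent vertices and each grid edge with a complete bipartite graph. This graph is bipartite and has maximum degree at most $4U$. The next lemma uses a greedy argument familiar from harmonious coloring (see McDiarmid and Luo, 1991).

**Lemma 3.3.** *Consider a Gap-3SAT formula with $m\le au^2$ clauses, where $a$ and $u$ are positive integers. For some $U=O(u)$, one can find in polynomial time a host vertex in $J(a,U)$ for every variable and clause, and a path of positive length for every occurrence, from the host of its variable to the host of its clause, so that the paths are edge-disjoint.*

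*Proof.* Place at most $3u^2$ variables at each site $(i,0)$ and at most $u^2$ clauses at each site $(0,j)$, where $1\le i,j\le a$. Route each occurrence straight from $(i,0)$ to $(i,j)$ and then straight to $(0,j)$. Subdivide the corresponding edge of the incidence graph with one vertex per inner site of its route. The resulting graph $M$ has maximum degree at most $\Delta$. It has at most $q^2$ vertices at each site, where $q=\lceil u\sqrt{3\Delta+3}\,\rceil$.

Map the vertices of $M$ one at a time to vertices of $J(a,U)$ at their sites, maintaining three conditions:

* at most $q$ vertices have the same image;
* vertices with a common neighbor have different images;
* different edges with both ends mapped have different images.

For the next vertex, the first condition excludes at most $q$ images and the second at most $\Delta^2$. The image of each mapped neighbor is incident with at most $q\Delta$ used edges, so collisions with earlier edges exclude at most $q\Delta^2$ images. Two new edges cannot collide, by the second condition. Thus $U=(\Delta^2+1)(q+1)$ suffices. □

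The next statement allows fixed $k$, fixed $w$, and the growth rates in between.

**Proposition 3.4.** *Assume Gap-ETH. There is a constant $C$ with the following property. Let $k(j),w(j)\ge C$ be integers computable in time polynomial in $j$, with $k(j)w(j)^2=\Theta(j)$. Then no algorithm, given $j$ and a graph with layered width at most $w=w(j)$, attains the ratio $(k+1)/k$ for $k=k(j)$ in time $2^{o(kw^2)}n^{O(1)}$.*

*Proof.* First take a formula with $au^2/2\le m\le au^2$ clauses, and apply Lemma 3.3. Write $J=J(a,U)$.

*Construction.* An *option* at a vertex $P$ of $J$ makes the following choices and thereby *takes* some edges at $P$.

* For each variable hosted at $P$, it chooses a value and takes the first edges of the paths whose literals become true.
* For each clause hosted at $P$, it chooses one literal and takes the last edges of the paths of the other literals.
* For each path having $P$ as an inner vertex, it takes one of the two edges of that path at $P$.

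There are between $1$ and $3^{4U}$ options at $P$. To obtain $G$ from $J$, add for each $P$ an edge $pp'$ on two new vertices, and two vertices $\alpha,\alpha'$ with a pendant leaf each. Join $\alpha$ to $p$ and $P$. Join $\alpha'$ to $p'$ and to the neighbors of $P$ in $J$. For each option, add a *selector* adjacent to $p,p',\alpha,\alpha',P$ and to the other ends of the edges that it takes. We call $P$ together with these new vertices the *gadget* of $P$.

The vertices $\alpha,\alpha'$ cover all new edges except the edges $pp'$. An edge $pp'$ is covered exactly by its ends and the selectors of its gadget. Since $J$ has no triangles, an edge of $J$ is covered exactly by its ends and the selectors that take it.

Give each gadget the site of $P$, and define layers by the first coordinate. For each selector with second coordinate $i$, form a bag from this selector and all non-selectors with second coordinate $i-1$, $i$ or $i+1$. Ordered by $i$, these bags form a path decomposition of layered width at most $21U+1$. Put $N=3(a+1)^2U$.

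*Satisfiable formulas.* Use a satisfying assignment and choose a true literal in each clause. On the path of a true literal, let each inner vertex take its edge toward the clause. On the path of a false literal, let it take its edge toward the variable. Then every path edge is taken.

It remains to cover the edges of $J$ on no path. We do so by the convention, used throughout this proof, that every option at $P$ also takes all such edges at $P$. This affects none of the statements above. The chosen selectors and all vertices $\alpha,\alpha'$ now form a hub cover of size $N$.

*Far formulas.* A hub cover $W$ has at least three vertices in each gadget: one for each pendant edge and one for $pp'$. Call $P$ *clean* if its gadget has exactly three. Then $P\notin W$, and $W$ contains at most one selector of $P$. At most $|W|-N$ vertices are not clean.

Fix an option at each vertex, using the selector in $W$ at clean vertices that have one. These options define a truth assignment. Consider a clause whose paths contain only clean vertices, and let the path of its chosen literal have $\ell$ edges. All of them are taken by the fixed options. The inner vertices take at most $\ell-1$ of them, and the host of the clause takes none. So the host of the variable takes one, and the literal is true.

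Each vertex lies on at most $4U$ paths, so at most $4U(|W|-N)$ clauses are violated. Therefore

$$\frac{\mathrm{hc}(G)}{N}\ \ge\ 1+\frac{\theta m}{12U^2(a+1)^2}\ >\ 1+\frac1{Ca}$$

for a large enough constant $C$. We choose $C$ so that also $21U+1\le Cu$.

*Parameters.* Given any Gap-3SAT formula with $m$ clauses, take the least $j$ for which $a=\lfloor k(j)/C\rfloor$ and $u=\lfloor w(j)/C\rfloor$ satisfy $au^2\ge m$. Then $j=\Theta(m)$. Apply the construction to $\lfloor au^2/m\rfloor$ disjoint copies of the formula. The layered width is at most $w$, the gap exceeds $1+1/k$, and $n=a^22^{O(u)}=2^{O(\sqrt m)}$. The supposed algorithm would solve Gap-3SAT in time $2^{o(m)}$. □

## 4. Approximating MHC on Graphs of Small Treewidth

One may hope to avoid the quadratic exponent by solving the pieces only approximately. In this section, we first give an algorithm that trades accuracy for time, and then prove a matching lower bound.

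### 4.1. Approximation Algorithm with a Performance Guarantee

Randomized rounding of (1) with a factor $\rho$ leaves an expected fraction at most $e^{-\rho}$ of the edges uncovered. If this held in every bag, Lemma 3.1 could finish the cover quickly. The difficulty is to repair the exceptional bags at a total cost of $O(\mathrm{hc}(G))$.

We use two facts. First, a function of the form $|Y|+\sum_x c_x(Y\cap B_x)$, with each $c_x$ computable in polynomial time, can be minimized over $Y\subseteq V$ in time $2^{O(t)}n^{O(1)}$ by the usual dynamic program. Second, of two intersecting subtrees, one contains the top of the other. Hence, for every subtree $T'$,

$$z\text{ covers }e\text{ and }T_e\subseteq T'\quad\Longrightarrow\quad z\in B_{\mathrm{top}(T')}\ \text{ or }\ \mathrm{top}(T_z)\in T'.\tag{2}$$

Put $D=1+3\log_2t$ and $H=1+2\ln t$. The greedy set cover algorithm has ratio at most $H$ on instances with at most $t^2$ elements.

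**Algorithm 1** (with parameter $\rho>0$)

1. Let $F(Y)$ be the set of edges $e$ not covered by $Y\cap B_{\mathrm{top}(T_e)}$. Find $Y_1$ minimizing $|Y|+|F(Y)|/t^2$.
2. Place each $e\in F(Y_1)$ at $\mathrm{top}(T_e)$. While possible, mark a deepest node whose remaining subtree holds at least $t^3$ edges, and cut that subtree off. Let $Z$ be the union of the marked bags, and let $F$ be the set of edges not covered by $Y_1\cup Z$.
3. Process each component $T'$ of $T$ minus the marked nodes recursively. If $T'$ contains no $T_e$ with $e\in F$, stop. Otherwise choose a centroid $x\in T'$, so that each component of $T'-x$ contains at most half of these subtrees. Set $T^x=T'$, form the *group* $F_x=\{e\in F:x\in T_e\subseteq T'\}$, and process the components of $T'-x$.
4. Let $Q_x(Y)$ be a greedy cover of the edges of $F_x$ not covered by $Y\cap B_{\mathrm{top}(T^x)}$. Find $Y_2$ minimizing $|Y|+\frac1{HD}\sum_x|Q_x(Y)|$.
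5. Let $\xi$ be an optimal solution of the linear relaxation of (1). Put each vertex $z$ into a set $X$ independently with probability $\min(1,\rho\xi_z)$. Call a group *heavy* if $X$ leaves more than $HDt^2e^{-\rho}$ of its edges uncovered.
6. Select $Y_1\cup Z\cup Y_2\cup X$, and select $Q_x(Y_2)$ for every heavy group $F_x$. Cover the remaining edges optimally by Lemma 3.1.

**Proposition 4.1.** *Let $1\le\beta<2$. On graphs given with bag size $t\ge3$, a randomized algorithm attains the ratio $(2-\beta)\ln t+3\ln\ln t+6$ in time $2^{O(t^\beta)}n^{O(1)}$.*

*Proof.* Run Algorithm 1 with $\rho=(2-\beta)\ln t+3\ln\ln t$. Let $W$ be an optimal hub cover.

By (2) with $T'=T_e$, every edge of $F(W)$ lies in $B_{\mathrm{top}(T_z)}$ for some $z\in W$. Thus $|F(W)|\le t^2|W|$, and the minimum in Step 1 is at most $2|W|$. Step 2 marks at most $|F(Y_1)|/t^3$ nodes, so

$$|Y_1|+|Z|\le|Y_1|+|F(Y_1)|/t^2\le2|W|.$$

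For $e\in F$, the subtree $T_e$ has no marked node. Each initial component in Step 3 contains fewer than $t^3$ such subtrees, so the recursion forms groups on at most $D$ levels. Consequently, every node of $T$ lies in at most $D$ of the trees $T^x$, and the edges of $F$ in any one bag belong to at most $D$ groups. The groups partition $F$, and $|F_x|\le t^2$ because $F_x$ lies in $B_x$.

By (2), the edges of $F_x$ not covered by $W\cap B_{\mathrm{top}(T^x)}$ are covered by $\{z\in W:\mathrm{top}(T_z)\in T^x\}$. Hence $\sum_x|Q_x(W)|\le HD|W|$, and the minimum in Step 4 is at most $2|W|$.

The set $X$ has expected size at most $\rho|W|$ and leaves each edge uncovered with probability at most $e^{-\rho}$. By Markov's inequality, a group is heavy with probability at most $1/(HD)$. So $Y_2$ and the selected sets $Q_x(Y_2)$ have expected total size at most $2|W|$, and together they cover all heavy groups.

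The final exact cover has size at most $|W|$. The output therefore has expected size at most $(\rho+5)|W|$. By Markov's inequality, the best of $O(\rho+1)$ runs has size at most $(\rho+6)|W|$ with probability at least $2/3$.

Steps 1 and 4 take time $2^{O(t)}n^{O(1)}$. When Lemma 3.1 is applied, each bag contains at most $HD^2t^2e^{-\rho}=O(t^\beta)$ uncovered edges. This gives the running time. □

### 4.2. Three Constructions for the Lower Bound

Take a Gap-3SAT formula with $m$ clauses, where $m$ is large. Let

$$h=\big\lceil e^{(\ln m)^{2/3}}\big\rceil,\qquad s\text{ a prime in }[h^2\sqrt m,\ 2h^2\sqrt m],\qquad \Gamma=\{0,1\}^{12h^3}.$$

Thus $h=m^{o(1)}$ and $s=m^{1/2+o(1)}$. The first construction turns the formula into an $s\times s$ crossword over the alphabet $\Gamma$.

**Lemma 4.2.** *In randomized time $2^{m^{1/2+o(1)}}$ one can list sets of words $R_i,R'_j\subseteq\Gamma^{\mathbb Z_s}$, for $i,j\in\mathbb Z_s$, such that the following hold with probability $1-o(1)$.*

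*(a) If the formula is satisfiable, some matrix has its row $i$ in $R_i$ and its column $j$ in $R'_j$ for all $i,j$.*

*(b) If the formula is far, then whenever words $r_i\in R_i$ and $r'_j\in R'_j$ are chosen for some or all indices, at most $2s^2/h$ pairs $(i,j)$ satisfy $r_i(j)=r'_j(i)$.*

*Proof.* For each row $i$, let $A_i$ contain each variable independently with probability $1/\sqrt m$. For each column $j$, draw $hs$ clauses independently and uniformly, and let $A'_j$ be the set of their variables. By the Chernoff bound, with probability $1-o(1)$ we have $|A_i|\le6\sqrt m$ and $|A_i\cap A'_j|\le12h^3$ for all $i,j$. We abort otherwise.

Each assignment to $A_i$ gives a word of $R_i$, whose $j$th letter is the restriction to $A_i\cap A'_j$, padded with zeros. Likewise, each assignment to $A'_j$ that satisfies the clauses of column $j$ gives a word of $R'_j$. Statement (a) follows.

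For (b), call $I\subseteq\mathbb Z_s$ *large* if $|I|\ge s/h$, and put $A_I=\bigcup_{i\in I}A_i$. For a large $I$, a fixed set of at least $\theta m/(2\Delta)$ variables avoids $A_I$ with probability at most $e^{-h\theta m/(2\Delta)}$. There are at most $2^{s+3m}$ choices of the two sets. Hence, with probability $1-o(1)$, for every large $I$ at most $\theta m/2$ clauses have a variable outside $A_I$. Fix sets $A_i$ that have this property and the size bound. The columns are still random.

Fix a tuple $\sigma=(\sigma_i)$ of assignments to the sets $A_i$. For a large $I$, let $\tau_I$ give each variable of $A_I$ its value in the first $\sigma_i$, $i\in I$, that assigns it. Call a clause *$I$-blocking* if its variables lie in $A_I$ and $\tau_I$ violates it. Since the formula is far, at least $\theta m/2$ clauses are $I$-blocking.

Call a column *bad* if, for some large $I$, it draws no $I$-blocking clause. Columns are bad independently, each with probability at most $2^se^{-\theta hs/2}\le e^{-s}$. The probability that at least $s/h$ columns are bad is thus at most

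$$2^se^{-s^2/h}\le2^se^{-hs\sqrt m}.$$

There are at most $2^{6s\sqrt m}$ tuples $\sigma$. So with probability $1-o(1)$, every tuple has fewer than $s/h$ bad columns.

Now let $\sigma$ represent the chosen row words, completed arbitrarily. Suppose that the word of column $j$ agrees with all rows of a large set $I$. Its assignment then equals $\tau_I$ on $A_I\cap A'_j$ and satisfies the clauses of the column. So the column has no $I$-blocking clause and is bad. Hence bad columns contribute at most $(s/h)\cdot s$ agreeing pairs, and the other columns at most $s\cdot(s/h)$. □

From now on, fix constants $\eta>0$ and $d\ge2$, with $d$ an integer, and put $L=d^2$. The second construction is Behrend's.

**Lemma 4.3.** *One can find in polynomial time a set $S\subseteq\mathbb Z_s$ with $|S|\ge s/\sqrt h$ such that, for $1\le\lambda\le L$ and $v,v',v''\in S$,*

$$\lambda v+(L+1-\lambda)v'=(L+1)v''\quad\Longrightarrow\quad v=v'=v''.$$

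*Proof.* Let $\ell=\lceil\sqrt{\ln s}\,\rceil$ and $q=\lfloor s^{1/\ell}/(L+1)\rfloor$. Consider the integers written in base $(L+1)q$ with $\ell$ digits from $\{0,\dots,q-1\}$. Let $S$ consist of those with the most frequent sum of squared digits. Then $|S|\ge q^\ell/(\ell q^2)\ge se^{-O(\sqrt{\ln s})}\ge s/\sqrt h$.

Both sides of the equation are less than $s$ and involve no carries, so the equation holds for the digit vectors. These vectors lie on a sphere, and strict convexity forces them to be equal. □

The third construction is a partition system made of rectangles, since a hub covers a rectangle of a complete bipartite graph. Let $\Lambda$ be the set of *labels*, where a label has one coordinate in $\Gamma$ for each two-element subset of $[L]=\{1,\dots,L\}$. Put

$$b=\lceil m^\eta\rceil,\qquad g=h^4,\qquad P=[g]\times[b],\qquad K=\lfloor2(L-1)\ln b\rfloor.$$

For each label $\gamma$, choose independent uniformly random maps $\varphi_\gamma,\varphi'_\gamma:P\to[d]$. Enumerate $[d]^2$ as $(i_\lambda,j_\lambda)$, $\lambda\in[L]$. Define $X_{\gamma,\lambda}=\varphi_\gamma^{-1}(i_\lambda)$ and $X'_{\gamma,\lambda}=(\varphi'_\gamma)^{-1}(j_\lambda)$. The $L$ *rectangles* $X_{\gamma,\lambda}\times X'_{\gamma,\lambda}$ of any one label partition $P\times P$.

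**Lemma 4.4.** *With probability $1-o(1)$, every family of at most $K$ rectangles with distinct labels leaves uncovered more than $K$ points of $P\times P$, no two in the same row or column.*

*Proof.* Fix such a family of $\kappa\le K$ rectangles. Consider one diagonal block $(\{i\}\times[b])^2$, and let $Z$ count its uncovered points. A point is uncovered with probability

$$p=(1-1/L)^\kappa\ge e^{-K/(L-1)}\ge b^{-2}.$$

For two points in different rows and different columns, these events are independent. Two distinct points in a common row or column are both uncovered with probability

$$\Big(1-\frac2{d^2}+\frac1{d^3}\Big)^{\kappa}=p^2\Big(1+\frac1{(d-1)(d+1)^2}\Big)^{\kappa}\le p^2e^{K/d^3}\le p^2b.$$

Since $\mathbb EZ=b^2p\ge1$, we get

$$\mathbb EZ^2\le b^2p+2b^3\cdot p^2b+b^4p^2\le4(\mathbb EZ)^2.$$

By the Cauchy–Schwarz inequality, $Z>0$ with probability at least $1/4$.

The $g$ diagonal blocks are independent. Except with probability $e^{-g/32}$, at least $g/8>K$ of them contain an uncovered point. The number of families is at most $(L|\Lambda|+1)^K=e^{O(h^3\ln m)}=e^{o(g)}$, so a union bound completes the proof. □

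### 4.3. Optimality of the Performance Guarantee

We now arrange $s^{2-o(1)}$ copies of $P\times P$ on only $2s|P|$ vertices. Lemma 4.3 allows one hub to act on many copies without covering any unintended edge.

**Proposition 4.5.** *Assume ETH, and let $0<\beta<2$ and $\delta>0$. No algorithm running in time $2^{O(t^\beta)}n^{O(1)}$ attains the ratio $(2-\beta-\delta)\ln t$ for all large bag sizes $t$. This holds even for graphs given with a vertex cover of size $t-1$.*

*Proof.* We reduce from Gap-3SAT and assume that the constructions of Section 4.2 succeed.

*Cells and classes.* A *cell* is a pair $c=(x,v)\in\mathbb Z_s\times S$. For $0\le\lambda\le L+1$, put $\pi_\lambda(c)=x+\lambda v$. Since $s$ is a prime larger than $L+1$, any two of these values determine $c$. For $\lambda\in[L]$ and $i\in\mathbb Z_s$, the *class* $(\lambda,i)$ consists of the $|S|$ cells with $\pi_\lambda(c)=i$.

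If $c$ and $c'$ lie in a common class and $c''$ is any cell, then

$$\pi_0(c'')=\pi_0(c)\ \text{ and }\ \pi_{L+1}(c'')=\pi_{L+1}(c')\quad\Longrightarrow\quad c=c'=c''.\tag{3}$$

Indeed, let $v,v',v''$ be the second coordinates of the three cells. We have $\pi_0(c)=i-\lambda v$ and $\pi_{L+1}(c')=i+(L+1-\lambda)v'$. Their difference equals $(L+1)v''$, so Lemma 4.3 applies.

*The graph.* Take a set of *row vertices* and a set of *column vertices*, each a copy of $\mathbb Z_s\times P$. For every cell $c$, join all row vertices in $\{\pi_0(c)\}\times P$ to all column vertices in $\{\pi_{L+1}(c)\}\times P$. These *cell edges* form a copy of $P\times P$.

A *selector* of the class $(\lambda,i)$ is a map $f$ from its cells to $\Lambda$ with the following property. For each $\mu\in[L]\setminus\{\lambda\}$ there is a word $r$, in $R_i$ if $\lambda<\mu$ and in $R'_i$ if $\lambda>\mu$, such that

$$f(c)_{\{\lambda,\mu\}}=r(\pi_\mu(c))\quad\text{for every cell }c\text{ of the class}.\tag{4}$$

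The other coordinates of the labels are unrestricted. Add a vertex for every selector $f$. For each cell $c$ of its class, join it to the row vertices $\{\pi_0(c)\}\times X_{f(c),\lambda}$ and the column vertices $\{\pi_{L+1}(c)\}\times X'_{f(c),\lambda}$. By (3), it covers the rectangle $X_{f(c),\lambda}\times X'_{f(c),\lambda}$ in each cell $c$ of its class, and no other cell edge.

Finally, add a vertex $\alpha$ adjacent to all row vertices and selectors, and a vertex $\alpha'$ adjacent to all column vertices and selectors. These two vertices cover exactly the edges that are not cell edges. A row or column vertex covers only those cell edges that are incident with it.

The non-selectors form a vertex cover. Adding one selector at a time to this set gives a path decomposition with

$$t=2sgb+3=m^{1/2+\eta+o(1)}.$$

There are at most $Ls|\Lambda|^s$ selectors, so the graph $G$ is built in time $2^{m^{1/2+o(1)}}$.

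*Satisfiable formulas.* Let $M$ be the matrix of Lemma 4.2(a). Give each cell $c$ the label whose coordinate $\{\lambda,\mu\}$, for $\lambda<\mu$, is $M(\pi_\lambda(c),\pi_\mu(c))$. The restriction of this labeling to any class is a selector. In every cell, these selectors supply all $L$ rectangles of one label. Hence $\mathrm{hc}(G)\le Ls+2$.

*Far formulas.* We claim that $\mathrm{hc}(G)>Ks$. Suppose that $W$ is a hub cover with $|W|\le Ks$. Let the *load* of a cell be the number of vertices of $W$ that are row or column vertices of the cell, or selectors of a class containing it. Each vertex contributes to at most $|S|$ of the $s|S|$ cells, so the average load is at most $K$. At least $s|S|/(K+1)$ cells therefore have load at most $K$. Call them *light*.

Consider the rectangles that $W$ supplies to a light cell, discarding repetitions. If their labels were distinct, Lemma 4.4 would leave a matching of more than $K$ uncovered edges. The at most $K$ row and column vertices of $W$ in this cell could not cover it. So two selectors in $W$, from classes with different first indices $\lambda<\mu$, give the cell the same label. Fix a pair $\lambda<\mu$ for which this happens in at least $s|S|/((K+1)L^2)$ light cells.

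From each class $(\lambda,i)$ and each class $(\mu,j)$ that has selectors in $W$, pick one of them independently and uniformly. Each of those light cells receives equal labels from its two picked selectors with probability at least $1/K^2$.

By (4), the picked selectors provide words $r_i\in R_i$ and $r'_j\in R'_j$ for the coordinate $\{\lambda,\mu\}$. Equal labels at $c$ imply $r_i(j)=r'_j(i)$ for $(i,j)=(\pi_\lambda(c),\pi_\mu(c))$, and different cells give different pairs. So for some outcome, the number of agreeing pairs is at least

$$\frac{s|S|}{(K+1)^3L^2}\ \ge\ \frac{s^2}{\sqrt h\cdot O(\ln^3m)}\ >\ \frac{2s^2}{h}.$$

This contradicts Lemma 4.2(b) and proves the claim.

*Parameters.* The gap between the two cases is at least

$$\frac{Ks}{Ls+2}=\Big(\Big(1-\frac1L\Big)\frac{2\eta}{1/2+\eta}-o(1)\Big)\ln t.$$

As $\eta$ increases to $1/\beta-1/2$, the fraction $2\eta/(1/2+\eta)$ tends to $2-\beta$. Choose $\eta<1/\beta-1/2$ and $d$ so that the gap exceeds $(2-\beta-\delta)\ln t$ for large $m$. Since $\beta(1/2+\eta)<1$, the supposed algorithm solves Gap-3SAT in randomized time $2^{O(m^{c})}$ for some $c<1$. This contradicts ETH. □

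### 4.4. Below Single-Exponential Time

The restriction $\beta\ge1$ in Proposition 4.1 is necessary. The reason is not special to hub covers: set cover is much harder to approximate in terms of the number of sets than in terms of the number of elements (see Nelson, 2007).

We use the following theorem of Moshkovitz and Raz (2010). For some $0<\kappa<1$, satisfiability of formulas of size $m$ has a probabilistically checkable proof whose verifier uses $\log_2m+O(\log^{1-\kappa}m)$ random bits and reads 7 symbols of $O(\log^{1-\kappa}m)$ bits each. The verifier has perfect completeness and soundness error $2^{-\Omega(\log^\kappa m)}$.

**Proposition 4.6.** *Assume ETH, and let $0<\beta<1$ and $c>0$. No algorithm running in time $2^{O(t^\beta)}n^{O(1)}$ attains the ratio $(\ln t)^c$ for all large bag sizes $t$.*

*Proof.* The verifier has $N\le m^{1+o(1)}$ random strings and an alphabet $\Sigma$ of size $m^{o(1)}$. We may assume that each random string has an accepting tuple of answers, since otherwise the formula is unsatisfiable.

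Let $X$ consist of the triples $(r,i,a)$, where the random string $r$ queries position $i$ and $a\in\Sigma$. A set $W\subseteq X$ *offers* $a$ at $i$ if it contains $(r,i,a)$ for every $r$ querying $i$. Call $W$ *feasible* if every $r$ has an accepting tuple of offered symbols. For each $r$, this condition is a disjunction of at most $|\Sigma|^7$ conjunctions. By distributivity, it says that $W$ meets each of at most $|X|^{|\Sigma|^7}=2^{m^{o(1)}}$ nonempty subsets of $X$.

For each such subset, create an edge whose two new ends are adjacent to all members of the subset. Add a vertex adjacent to $X$ and all first ends, and another adjacent to $X$ and all second ends. This graph has a decomposition with bag size $t=|X|+4\le m^{1+o(1)}$. A feasible set and the two added vertices form a hub cover. Conversely, a hub cover yields a feasible set that is no larger: drop the added vertices and replace each selected end by a member of its subset.

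If the formula is satisfiable, offering a correct proof gives $\mathrm{hc}(G)\le7N+2$. Now let $W$ be feasible with $|W|=\ell N$. At least half of the random strings see at most $2\ell$ offered symbols in total at their positions. A proof that picks a random offered symbol at each position is therefore accepted with probability at least $(2\ell)^{-7}/2$. For an unsatisfiable formula this forces $\ell\ge2^{\Omega(\log^\kappa m)}$.

The gap exceeds $(\ln t)^c$, and $2^{O(t^\beta)}n^{O(1)}=2^{o(m)}$. This contradicts ETH. □

## 5. Conclusion

We have determined the cost of carrying the decomposition approach to MHC beyond planar graphs. Under Gap-ETH, the ratio $(k+1)/k$ at layered width $w$ requires the exponent $\Theta(kw^2)$ once $k$ and $w$ exceed a constant. Under randomized ETH, the best ratio in time $2^{O(t^\beta)}n^{O(1)}$ at bag size $t$ is as follows.

| Exponent | Best ratio |
|---|---|
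| $0<\beta<1$ | not bounded by any power of $\ln t$ |
| $1\le\beta<2$ | $(2-\beta+o(1))\ln t$ |
| $\beta\ge2$ | $1$ |

The single-exponential running time of the planar method thus depends on its separators having few edges as well as few vertices.

Two questions remain. Our bounds leave the lower-order term of the ratio open, and in particular they do not decide whether some large constant ratio is attainable in time $2^{o(t^2)}n^{O(1)}$. Also, the constant $C$ in Proposition 3.4 is large, so the best time bounds for small layered widths require other constructions.
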